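\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\hgap}{\widehat{\Delta}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{The price of correlation: stochastic and adversarial\\
combinatorial semi-bandits with few loss shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

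\begin{document}
\maketitle

\begin{abstract}
We consider combinatorial semi-bandits with $d$ items and actions of at most $m$ items, where the losses of different items may be arbitrarily correlated. The standard regret bounds are $\order(md\ln T/\Delta)$ for stochastic losses with gap $\Delta$, and $\order(\sqrt{mdT\ln N})$ against $N$ experts for adversarial losses. The factor $m$ is necessary when the actions are disjoint, but it has been unclear whether it is necessary for the action sets that motivate the model. We show that this factor is paid once per independent \emph{loss shift}, rather than once per item. Specifically, let $n$ be the largest dimension, over the faces of the action polytope, of the space of shifting functions in the sense of Jin, Huang and Luo. For every action set we replace $md$ by $d+m^2+mn$, both in the adversarial bound and in the coefficient of $\ln T/\Delta$, and we give lower bounds of the same form. The new quantity is $\order(|E|+m|V|)$ for shortest paths, $\order(|V|^2)$ for perfect matchings in general graphs, and $\order(d+m^2)$ for matroid intersections.
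\end{abstract}

\section{Introduction}

In a combinatorial semi-bandit, a learner repeatedly selects a feasible subset of at most $m$ out of $d$ items, such as a route in a network, a matching, or a ranked list. She pays the total loss of the selected items and sees the loss of each of them. Her regret after $T$ rounds compares her total loss with that of the best action or, in the contextual version, with that of the best of $N$ experts who recommend actions.

For stochastic losses with arbitrary dependence between items, Kveton et al.~\cite{kveton15} prove a regret bound of $\order(md\ln T/\Delta)$, where $\Delta$ is the gap of the best suboptimal action. With experts, the known bound is $\order(\sqrt{mdT\ln N})$~\cite{kale10,kad16}. In both cases the factor $m$ appears because the errors made on the items of an action may all point the same way. It cannot be removed when the actions are $d/m$ disjoint blocks~\cite{kveton15}, and it is absent from the stochastic bound for a single matroid~\cite{kveton14}. Beyond these two extremes, published improvements rely on assumptions about the losses, such as independence. This leaves a basic question open: \emph{which property of the action set bounds the price of correlation, and what is that price for paths, matchings and matroid intersections?}

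We answer this question with one parameter $n\le d$, which we call the \emph{shift dimension} of the action set. With $D=d+m^2+4mn$, we obtain
\[
\order\Big((D\ln T+md\ln d)\Big(\frac1\Delta+\ln m\Big)\Big)
\qquad\text{and}\qquad
\order\big(\sqrt{DT\ln N}\big)
\]
in the stochastic and the adversarial world respectively. Both bounds hold for every action set, and the first allows several optimal actions. As a function of $(d,m,n)$, the coefficient of $\ln T/\Delta$ is optimal up to a constant when $n\ge 2m$, and the adversarial bound is optimal up to a factor $\sqrt{\ln d}$ when $d\ge2m$. Table~\ref{tab} lists some consequences.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Action set & $n$ at most & previous: $md$ & this work: $D$\\
\midrule
Paths of at most $m$ edges in a DAG $(V,E)$ & $|V|$ & $m|E|$ & $|E|+m|V|$\\
Perfect matchings of a simple graph $(V,E)$ & $2|V|$ & $|V||E|$ & $|V|^2$\\
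Intersection of two matroids & $2m$ & $md$ & $d+m^2$\\
Integral polytope $\{q\in[0,1]^d:Aq\le c\}$, $r$ rows & $r$ & $md$ & $d+m^2+mr$\\
Ordered slates of $m$ out of $K$ objects & $m+K$ & $m^2K$ & $mK$\\
\bottomrule
\end{tabular}
\caption{Order of the factor multiplying $\ln T/\Delta$ in the stochastic world, and multiplying $T\ln N$ under the square root in the adversarial world.}
\label{tab}
\end{table}

\paragraph{Techniques}
Our analysis is related to the loss-shifting technique of Jin, Huang and Luo~\cite{jhl21}. They observe that adding a suitable function to the losses of an MDP changes the value of every policy by the same amount. One may therefore analyze Follow-the-Regularized-Leader on the advantage function, which leads to error terms bounded by a fraction of the regret itself. Two of our steps have parallels with this idea, and we need one further step to connect them.

First, we choose the regularizer so that the shifted loss of an item \emph{is} its contribution to the variance of the estimator, correlations included. The estimation error of each action is then at most a fraction of its own gap, plus the target accuracy. Section~\ref{sec:warmup} shows this for shortest paths, where the shifting functions are exactly those of a deterministic MDP.

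Second, we count the shifting functions. A fractional action can be moved in every direction orthogonal to them without leaving the polytope. If there are few of them, the coordinates can be moved almost independently, and we use this freedom to round the fractional action before sampling from it.

Finally, the rounding leaves up to $2n$ coordinates unfinished, and observations of those coordinates may be highly correlated. We discard these observations, and use a multiplicative-weights loop to ensure that no item is discarded too often. The result is a nearly unbiased estimator whose second moment involves $D$ in place of $md$ (Theorem~\ref{thm:sampler}).

\paragraph{Related work}
Stochastic semi-bandits go back to~\cite{gai12,chen13}. The lower bound of~\cite{kveton15} is proved for disjoint paths, although it is sometimes quoted for other action sets~\cite{shi21}. For independent items, the factor $m$ can be reduced or removed~\cite{combes15,degenne16,wagenmaker21}. Covariance-dependent bounds appear in~\cite{degenne16,perrault20,zhou24}; under worst-case correlation they return to order $md$. Best-of-both-worlds algorithms also have a stochastic bound of order $md\ln T/\Delta$ for general action sets~\cite{zlw19}, with separate results for matroids~\cite{chenhonda26}. When the benchmark is the best fixed action, the adversarial minimax rate is $\sqrt{mdT}$~\cite{abl14}. Our adversarial bound does not improve that rate, since $\ln N$ is then typically of order $m$ or more.

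Negatively correlated sampling has been used in semi-bandits over matroids~\cite{ss18,wen25}, where it controls the second moment directly. It is unavailable in general: the edges of one perfect matching of an even cycle are always selected together. Our rounding step is the sub-isotropic rounding of Bansal~\cite{bansal19}, which builds on~\cite{bg17}, and our bounds on $n$ are standard in iterated rounding~\cite{lrs11}. The log-barrier design and the induction over phases follow the inverse-gap-weighting literature~\cite{abelong99,agarwal14,fr20,slx22}; see also~\cite{wagenmaker21}. What is new here is the estimator, its link to the shift dimension, and the resulting regret bounds.

\section{Preliminaries}\label{sec:prelim}

The learner knows an action set $\X\subseteq\{0,1\}^d$ with $d\ge2$. We identify an action with its support, and assume that each action has between $1$ and $m\le d$ items. In round $t=1,\dots,T$ the learner selects $x_t\in\X$, pays $\inner{x_t,\ell_t}$ for a loss vector $\ell_t\in[0,1]^d$, and observes $\ell_t(e)$ for $e\in x_t$. We write $\Omega$ for the convex hull of $\X$. The horizon $T$ is known.

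\paragraph{The stochastic world and the adversarial world}
In the stochastic world, the vectors $\ell_t$ are i.i.d.\ with mean $\mu$. Nothing is assumed about the joint law of their coordinates. The gap of an action is $\Delta(z)=\inner{z,\mu}-\min_{x\in\X}\inner{x,\mu}$, the smallest positive gap is $\Delta$, and $\Reg_T=\E\sum_t\Delta(x_t)$.

In the adversarial world, the losses and the advice $z_{t,1},\dots,z_{t,N}\in\X$ of $N\ge2$ experts are arbitrary sequences fixed in advance. The advice for round $t$ is revealed before the learner acts, and
\[
\Reg_T=\E\sum_{t=1}^T\inner{x_t,\ell_t}-\min_{i\le N}\sum_{t=1}^T\inner{z_{t,i},\ell_t}.
\]
This covers contextual semi-bandits with a class of $N$ policies.

\paragraph{Shifting functions and the shift dimension}
For a nonempty face $F$ of $\Omega$, possibly $\Omega$ itself, let $A(F)$ be the set of coordinates that are not constant on $F$.

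\begin{definition}\label{def:shift}
A \emph{shifting function} of $F$ is a vector $g\in\R^d$ supported on $A(F)$ such that $\inner{q,g}$ is the same for all $q\in F$. These vectors form a space of dimension $|A(F)|-\dim F$. The \emph{shift dimension} of $\X$ is the maximum of this dimension over all faces.
\end{definition}

This is the invariance condition of~\cite{jhl21}, imposed face by face. For paths, the shifting functions are differences of a potential across edges, so their dimension is at most $|V|$ however many edges there are. For disjoint blocks, loss can be moved freely within each block, so the shift dimension exceeds $d-d/m$. Lemma~\ref{lem:examples} justifies the values in Table~\ref{tab}.

Throughout, $n\in\{1,\dots,d\}$ is a known upper bound on the shift dimension, and
\[
D=d+m^2+4mn\le 6md .
\]

\section{Warm-up for Shortest Paths: The Shifted Loss as a Variance}\label{sec:warmup}

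Let $\X$ be the set of source--sink paths of a directed acyclic graph $(V,E)$ in which every vertex and edge lies on such a path. Take $q\in\Omega$ with positive coordinates. Write $e^-$ and $e^+$ for the tail and head of $e$, and $q(s)$ for the flow out of vertex $s$. Draw a path $x$ by the Markov policy that takes edge $e$ with probability $q(e)/q(e^-)$, and let $\omega(e)=x(e)/q(e)$. Then $\omega(e)\ell(e)$ is the usual unbiased estimate of $\ell(e)$. Whatever the losses are, the estimated loss of a path $z$ has second moment at most $\E\inner{z,\omega}^2$.

The Cauchy--Schwarz inequality bounds this by $m\sum_{e\in z}1/q(e)$, which is the source of the factor $md$. The Markov property does better.

\begin{proposition}\label{prop:paths}
Let $v_q(e)=1/q(e)+2m/q(e^-)$ and $D_0=|E|+2m(|V|-1)$. Then $\inner{q,v_q}=D_0$, and $\E\inner{z,\omega}^2\le\inner{z,v_q}$ for every path $z$. Moreover, let $\nu\in\R^E$ and $\lambda>0$, and let $q$ minimize
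\[
\inner{q,\nu}-\lambda\sum_{e}\ln q(e)-2m\lambda\sum_{s\ne\mathrm{sink}}\ln q(s)
\]
over $\Omega$. Then every path $z$ satisfies $\inner{z,v_q}=D_0+\inner{z-q,\nu}/\lambda$.
\end{proposition}

\begin{proof}
The ratios $q(e)/q(e^-)$ sum to one at each vertex other than the sink, so $\inner{q,v_q}=D_0$. If $e'$ precedes $e$ on $z$, then $\Pr[e',e\in x]\le q(e')\,q(e)/q(e^-)$, that is, $\E[\omega(e')\omega(e)]\le1/q(e^-)$. Together with $\E\,\omega(e)^2=1/q(e)$, this bounds the second moment. Finally, the minimizer lies in the relative interior of $\Omega$ and the gradient there is $\nu-\lambda v_q$. Hence $\inner{z-q,\nu-\lambda v_q}=0$.
\end{proof}

The last step says that $\lambda v_q$ is a shifted version of $\nu$. It has the form of an advantage function,
\[
\lambda v_q(e)=\nu(e)+\Psi(e^+)-\Psi(e^-),
\]
for some potential $\Psi$ on the vertices. If $\nu$ estimates the mean loss, a path therefore has large variance only when its estimated gap is large. Also, $m$ multiplies the number of vertices, which counts the shifting functions, and does not multiply the number of edges. A general action set has no vertices and no Markov policy, and the next section supplies a substitute.

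\section{Main Algorithms and Results}\label{sec:algorithms}

Our two algorithms share a sampling routine. We describe it first, and then explain how each world calls it.

\paragraph{A sampler that decorrelates the items}
The basic operation rounds a fractional action so that almost every coordinate ends at zero or at a prescribed cap.

\begin{lemma}[Rounding, after~\cite{bansal19}]\label{lem:round}
Let $q\in\Omega$ and $b\in[0,1]^d$ with $q\le b$. There is a random $y\in\Omega$ with $y\le b$ and $\E y=q$ such that
\begin{enumerate}[label=(\roman*),nosep]
\item at most $2n$ coordinates satisfy $0<y(e)<b(e)$;
\item $\Var\inner{c,y}\le2\sum_e c(e)^2\,b(e)\,q(e)$ for every $c\in\R^d$.
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:sampler} plays an action with mean $y$, and uses the observation of item $e$ only if $y(e)$ reached its cap. The cap is $m/\kappa(e)$ times $q(e)$, truncated at one, for a weight $\kappa(e)\in[1,m]$. A small weight decorrelates the item more, while a large weight makes it less likely to be left unfinished. The loop raises the weights of the items that have so far been neglected.

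The input is a \emph{rule} that maps the weights to the point to be rounded. The loop needs no observations, so one call takes one round.

\begin{algorithm}[t]
\caption{Decorrelating sampler}\label{alg:sampler}
\textbf{Input:} $\delta\in(0,1)$, a set $S\subseteq[d]$, and a rule $\mathsf q$ mapping each $\kappa\in[1,m]^S$ to a point of $\Omega$ with support $S$. All vectors below are zero outside $S$.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item For $j=1,\dots,J$, where $J=\lceil8m\ln(d/\delta)\rceil$:
\begin{enumerate}[nosep]
\item let $a_j$ be the distribution on $S$ with $a_j(e)\propto\exp\big(-\frac1m\sum_{i<j}u_i(e)\big)$;
\item set $\kappa_j(e)=\min\{m,\,1+4mn\,a_j(e)\}$ and $q_j=\mathsf q(\kappa_j)$;
\item set $b_j(e)=\min\{1,\,m\,q_j(e)/\kappa_j(e)\}$ and draw $y_j$ from Lemma~\ref{lem:round} applied to $(q_j,b_j)$;
\item set $u_j(e)=\Ind{y_j(e)=b_j(e)}\,b_j(e)/q_j(e)$.
\end{enumerate}
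\item Let $\bar u=\frac1J\sum_ju_j$. Draw $j$ uniformly from $\{1,\dots,J\}$, and then draw $x\in\X$ with mean $y_j$.
\item Return $x$ and the vector $\displaystyle\omega(e)=\frac{x(e)\,\Ind{y_j(e)=b_j(e)}}{q_j(e)\max\{\bar u(e),1/8\}}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:sampler}
Let $(\kappa,q)=(\kappa_j,q_j)$ for the index $j$ drawn by Algorithm~\ref{alg:sampler}. Then $\sum_e\kappa(e)\le d+4mn$, and:
\begin{enumerate}[label=(\alph*),nosep]
\item $\E[x\mid q]=q$;
\item $0\le\omega(e)\le8x(e)/q(e)$ and $1-\delta\le\E\,\omega(e)\le1$ for every $e\in S$;
\item for every action $z\subseteq S$,
\[
\E\inner{z,\omega}^2\le64m^2+192\,\E\sum_{e\in z}\frac{\kappa(e)}{q(e)}.
\]
\end{enumerate}
\end{theorem}

Part (c) replaces the factor $m$ of the Cauchy--Schwarz bound by weights whose total is at most $D$. In both worlds we play the returned action $x_t$ and use the estimator $\widehat\ell_t(e)=\omega_t(e)\ell_t(e)$, which is observable by (b).

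\paragraph{Calling the sampler in each world}
In the adversarial world we run exponential weights over the experts, as in Exp4~\cite{auer02}:
\begin{equation}\label{eq:exp4}
P_t(i)\propto\exp\Big(-\eta\sum_{\tau<t}\inner{z_{\tau,i},\widehat\ell_\tau}\Big),\qquad
q_t=\sum_iP_t(i)z_{t,i},\qquad \eta=\sqrt{\frac{\ln N}{96DT}}.
\end{equation}
The sampler is called with the constant rule $\mathsf q\equiv q_t$ and with $\delta=1/(2mT)$.

In the stochastic world we use Algorithm~\ref{alg:stoch}. Its rule is a regularized leader whose log-barrier carries the sampler's own weights. These weights take the place of the vertex terms in Proposition~\ref{prop:paths}. The algorithm eliminates actions by passing to a face of $\Omega$. This keeps Lemma~\ref{lem:round} applicable, whereas an arbitrary subset of $\X$ could have a much larger shift dimension.

\begin{algorithm}[t]
\caption{Phased algorithm for the stochastic world}\label{alg:stoch}
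\textbf{Initialize:} $F_0=\Omega$, $\nu_0=0$, $\iota=\ln(mT^2)$, $\Gamma=D\iota+md\ln(2d)$, $c_0=1200^2$.

For $k=0,1,\dots$, until round $T$:
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item Let $\varepsilon_k=m2^{-k}$, let $S_k$ be the set of items used by actions in $F_k$, and define
\begin{equation}\label{eq:rule}
\mathsf q_k(\kappa)=\argmin_{q\in F_k}\ \inner{q,\nu_k}-\frac{\varepsilon_k}{2D}\sum_{e\in S_k}\Big(\kappa(e)+\frac Dd\Big)\ln q(e).
\end{equation}
\item For $T_k=\lceil c_0\Gamma(\varepsilon_k^{-2}+\varepsilon_k^{-1})\rceil$ rounds, make a fresh call to Algorithm~\ref{alg:sampler} with rule $\mathsf q_k$ and $\delta=2^{-k}/12$, and play the returned action. Let $\nu_{k+1}$ be the average of $\widehat\ell_t$ over these rounds.
\item Let $F_{k+1}$ be the smallest face of $F_k$ that contains every action $z\in F_k$ with
\[
\inner{z,\nu_{k+1}}\le\min_{q\in F_k}\inner{q,\nu_{k+1}}+2\varepsilon_{k+1}.
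\]
\end{enumerate}
\end{algorithm}

\subsection{Main Regret Bounds}

\begin{theorem}\label{thm:stoch}
In the stochastic world, for every action set and every loss distribution, Algorithm~\ref{alg:stoch} satisfies
\[
\Reg_T=\order\Big((D\ln T+md\ln d)\Big(\frac1\Delta+\ln m\Big)\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:adv}
In the adversarial world, for every action set, the algorithm defined by~\eqref{eq:exp4} satisfies $\Reg_T\le20\sqrt{DT\ln N}+1$.
\end{theorem}

The constants are universal. For $T\ge d$ and $\Delta\ln m\le1$, Theorem~\ref{thm:stoch} is never worse in order than $md\ln T/\Delta$, and its advantage grows to a factor of order $md/D$ as $T$ increases. Restarting with horizons $2^{2^i}$ removes the need to know $T$. This changes the coefficient of $\ln T$ by a constant factor and multiplies the other term by $\order(\ln\ln T)$.

The next theorem shows that $D$ is the right function of the three parameters. An algorithm is \emph{consistent} if its regret is $o(T^\alpha)$ for every $\alpha>0$ and every loss distribution. An action set has \emph{type} $(d,m,n)$ if it has at most $d$ items, actions of size at most $m$, and shift dimension at most $n$.

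\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that the following hold for all $d\ge2m$ and $1\le n\le d$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $n\ge2m$ and $0<\Delta<1/2$, there is a stochastic instance of type $(d,m,n)$ with gap $\Delta$ on which every consistent algorithm has $\liminf_T\Reg_T/\ln T\ge cD/\Delta$.
\item If $N\ge d$ and $T\ge d\log_2N$, there is an action set of type $(d,m,n)$ on which every algorithm has worst-case adversarial regret at least $c\sqrt{DT\ln N/\ln d}$.
\end{enumerate}
\end{theorem}

The hard instances in (a) can be realized by paths. Those with two actions are also the perfect matchings of an even cycle, and those with $m=1$ are matroids. So each of the first three rows of Table~\ref{tab} is also tight in the worst case over its own class.

Our results concern regret. The sampler uses polynomially many convex programs and polyhedral operations of the kind that reduce to linear optimization over $\X$~\cite{gls88}. We treat these as exactly solvable and do not track bit complexity. Step~3 of Algorithm~\ref{alg:stoch} may be expensive in general. If the optimal action is unique, one can instead keep $F_k=\Omega$ until a single action passes the test and then play it forever. This needs only the second-best action, and the proof is unchanged.

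\section{Analysis Sketch}\label{sec:sketch}

We outline the argument here. Appendix~\ref{app:sampler} analyzes the sampler, Appendices~\ref{app:adv} and~\ref{app:stoch} treat the two worlds, and Appendix~\ref{app:rest} contains the lower bounds and the examples.

Given the rounded point $y$, we assume the worst about the action drawn from it, namely that all its coordinates are perfectly correlated. Since only coordinates at their caps are used, this gives
\[
\E\inner{z,\omega}^2\ \lesssim\ \E\Big(\sum_{e\in z}\frac{y(e)}{q(e)\sqrt{b(e)}}\Big)^2
\ \lesssim\ \E\Bigg[\underbrace{\sum_{e\in z}\frac m{b(e)}}_{\text{from drawing }x}+\underbrace{\sum_{e\in z}\frac1{q(e)}}_{\text{from rounding}}\Bigg].
\]
The factor $m$ now multiplies $1/b(e)$, which can be $m$ times smaller than $1/q(e)$.

It remains to see that discarding the unfinished coordinates is affordable. For any distribution $a$ on the items, the choice of $\kappa$ ensures that one unfinished coordinate removes at most $1/(4n)$ from $\sum_ea(e)y(e)/q(e)$. This sum has mean one and there are at most $2n$ such coordinates, so half of it survives. Multiplicative weights turns this average guarantee into a guarantee for every item.

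Theorem~\ref{thm:adv} follows by averaging Theorem~\ref{thm:sampler}(c) over the experts. For Theorem~\ref{thm:stoch}, let $\hgap_k(z)=\inner{z,\nu_k}-\min_{q\in F_k}\inner{q,\nu_k}$ be the estimated gap. As in the warm-up, the optimality condition of~\eqref{eq:rule} bounds the second moment for $z$ by $\order(D(1+\hgap_k(z)/\varepsilon_k))$. This gives the key lemma.

\begin{lemma}[Self-bounding estimation error]\label{lem:self}
Condition on the history before phase $k$. In every round of the phase, $x_t\in F_k$ and $\E\,\hgap_k(x_t)\le\varepsilon_k$. Moreover, with probability at least $1-e^{-\iota}$, every action $z\in F_k$ satisfies
\[
|\inner{z,\nu_{k+1}-\mu}|\le\tfrac16\big(\varepsilon_k+\hgap_k(z)\big).
\]
\end{lemma}

By induction, the estimated gaps stay within constant factors of the true gaps, up to an additive $\order(\varepsilon_k)$. Phase $k$ then costs $\order(\varepsilon_kT_k)$, and only optimal actions remain once $\varepsilon_k<\Delta/8$.

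\section{Conclusions}

We have shown that the cost of arbitrary correlation in combinatorial semi-bandits is controlled by the dimension of the space of loss shifts. This determines the worst-case coefficient of $\ln T/\Delta$ for paths, general matchings and matroid intersections, and improves the regret with expert advice by a factor of up to $\sqrt m$.

Several questions remain. Our lower bounds concern the worst action set of a given type, and a particular set can be easier, as single matroids are in the stochastic world. We do not know whether the terms $md\ln d$ and $\ln m$ in Theorem~\ref{thm:stoch} are needed. Finally, we use a different algorithm in each world. It would be interesting to obtain the coefficient $D/\Delta$ with an algorithm that also has $\sqrt T$ regret against adversarial losses.

\appendix

\section{Analysis of the Sampler}\label{app:sampler}

\subsection{Rounding Orthogonally to the Shifting Functions (Lemma~\ref{lem:round})}

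The next fact is a form of a result in~\cite{bg17}. We prove it, and the rounding lemma, in the versions that we need. For a square matrix $U$, let $\Diag U$ be the diagonal matrix with the same diagonal.

\begin{lemma}\label{lem:iso}
Let $k\ge1$ and let $W\subseteq\R^k$ be a subspace of dimension at least $k/2$. There is a nonzero matrix $U\succeq0$ with range in $W$ such that $U\preceq2\Diag U$.
\end{lemma}

\begin{proof}
Let $U$ and $Z$ range over positive semidefinite matrices of trace one, with the range of $U$ contained in $W$. We need $\max_U\min_Z\inner{2\Diag U-U,Z}\ge0$. We have $\inner{2\Diag U-U,Z}=\inner{U,2\Diag Z-Z}$. By the minimax theorem, it is therefore enough to find for each $Z$ a nonzero $\xi\in W$ with $\xi^\top Z\xi\le2\xi^\top H\xi$, where $H=\Diag Z$.

Write $Z=H^{1/2}RH^{1/2}$, where $R\succeq0$ has diagonal entries at most one. Suppose that $\xi^\top Z\xi>2\xi^\top H\xi$ for all nonzero $\xi\in W$. Then $H^{1/2}$ is injective on $W$, and $\zeta^\top R\zeta>2\|\zeta\|^2$ for all nonzero $\zeta\in H^{1/2}W$. So $R$ has at least $k/2$ eigenvalues greater than $2$. This contradicts $\operatorname{tr}R\le k$.
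\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We run a martingale in the polytope $Q=\{y\in\Omega:y\le b\}$, starting from $q$. At the current point $y$, let $A=\{e:0<y(e)<b(e)\}$, and stop if $|A|\le2n$.

Otherwise, let $F$ be the smallest face of $\Omega$ containing $y$. Then $y$ is in the relative interior of $F$, and $A\subseteq A(F)$. The directions parallel to $F$ are exactly the vectors supported on $A(F)$ that are orthogonal to all shifting functions of $F$. Let $W$ be the space of those directions that are supported on $A$. By Definition~\ref{def:shift},
\[
\dim W\ge|A|-n>|A|/2 .
\]
Take $U$ from Lemma~\ref{lem:iso}, and write $U=\sum_i\xi_i\xi_i^\top$ with nonzero $\xi_i\in W$. Small steps from $y$ along $\pm\xi_i$ stay in $Q$. Let $\alpha_i,\beta_i>0$ be the largest numbers with $y+\alpha_i\xi_i\in Q$ and $y-\beta_i\xi_i\in Q$.

Choose $i$ with probability proportional to $1/(\alpha_i\beta_i)$. Move by $\alpha_i\xi_i$ with probability $\beta_i/(\alpha_i+\beta_i)$, and by $-\beta_i\xi_i$ otherwise. Given $i$, the step has mean zero and second moment $\alpha_i\beta_i\xi_i\xi_i^\top$. Its conditional covariance $\Sigma$ is thus a positive multiple of $U$, and $\Sigma\preceq2\Diag\Sigma$.

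Each step ends on the relative boundary of the smallest face of $Q$ containing $y$. So the process stops after at most $d$ steps, at a point $y$ that satisfies (i) and $\E y=q$. Martingale increments are uncorrelated, so $\operatorname{Cov}(y)\preceq2\Diag\operatorname{Cov}(y)$. Finally, $\Var y(e)\le\E\,y(e)^2\le b(e)q(e)$, which gives (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampler}}

Let $\E_j$ denote expectation given the first $j-1$ iterations, which determine $a_j,\kappa_j,q_j$ and $b_j$. Since $1\le\kappa_j(e)\le m$, we have $q_j\le b_j$ and $0\le u_j(e)\le m$. Since $a_j$ is a distribution, $\sum_e\kappa_j(e)\le d+4mn$. Part (a) holds because $\E_jy_j=q_j$ and the index is drawn independently of the loop.

\paragraph{Part (b)}
The pointwise bound is immediate. For the mean, we first show that
\begin{equation}\label{eq:half}
\E_j\inner{a_j,u_j}\ge\tfrac12 .
\end{equation}
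Call $e$ unfinished if $0<y_j(e)<b_j(e)$. All other $e\in S$ satisfy $u_j(e)=y_j(e)/q_j(e)$. If $\kappa_j(e)=m$, then $b_j(e)=q_j(e)$, which forces $y_j(e)=b_j(e)$ almost surely. So an unfinished item has $\kappa_j(e)=1+4mn\,a_j(e)$, and
\[
a_j(e)\frac{y_j(e)}{q_j(e)}\le\frac{m\,a_j(e)}{\kappa_j(e)}\le\frac1{4n}.
\]
At most $2n$ items are unfinished, so $\inner{a_j,u_j}\ge\sum_ea_j(e)y_j(e)/q_j(e)-\frac12$. The sum has conditional mean one, which proves~\eqref{eq:half}.

Let $\Phi_j=\sum_{e\in S}\exp(-\frac1m\sum_{i\le j}u_i(e))$. Using $\exp(-s)\le1-s/2$ on $[0,1]$ and~\eqref{eq:half},
\[
\E_j\Phi_j\le\Phi_{j-1}\Big(1-\frac{\E_j\inner{a_j,u_j}}{2m}\Big)\le\Phi_{j-1}\Big(1-\frac1{4m}\Big).
\]
Hence $\E\Phi_J\le d\exp(-J/(4m))$. If $\bar u(e)<1/8$, then $\Phi_J>\exp(-J/(8m))$. By Markov's inequality, this has probability at most $d\exp(-J/(8m))\le\delta$. Given the whole loop, the mean of $\omega(e)$ is
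\[
\frac1J\sum_{j=1}^J\frac{y_j(e)\,\Ind{y_j(e)=b_j(e)}}{q_j(e)\max\{\bar u(e),1/8\}}=\frac{\bar u(e)}{\max\{\bar u(e),1/8\}} .
\]
This lies in $[0,1]$ and equals one with probability at least $1-\delta$.

\paragraph{Part (c)}
Condition on the loop and on the drawn index $j$, so that $\E\,x(e)^2=y_j(e)$. By the triangle inequality in $L^2$, the conditional mean of $\inner{z,\omega}^2$ is at most
\[
64\Big(\sum_{e\in z}\frac{\Ind{y_j(e)=b_j(e)}\sqrt{y_j(e)}}{q_j(e)}\Big)^2\le64Y_j^2,
\qquad\text{where } Y_j=\sum_{e\in z}\frac{y_j(e)}{q_j(e)\sqrt{b_j(e)}} .
\]
By Lemma~\ref{lem:round}(ii) and then the Cauchy--Schwarz inequality,
\[
\E_jY_j^2\le\Big(\sum_{e\in z}\frac1{\sqrt{b_j(e)}}\Big)^2+\sum_{e\in z}\frac2{q_j(e)}
\le\sum_{e\in z}\Big(\frac m{b_j(e)}+\frac2{q_j(e)}\Big)
\le m^2+3\sum_{e\in z}\frac{\kappa_j(e)}{q_j(e)} .
\]
The last step uses $m/b_j(e)\le m+\kappa_j(e)/q_j(e)$ and $\kappa_j(e)\ge1$. Taking expectations and averaging over $j$ finishes the proof. \qed

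\section{Proof for the Adversarial World (Theorem~\ref{thm:adv})}\label{app:adv}

Let $L_t(i)=\inner{z_{t,i},\ell_t}$ and $\widehat L_t(i)=\inner{z_{t,i},\widehat\ell_t}\ge0$. For nonnegative losses, exponential weights satisfies, for every expert $i^\star$,
\begin{equation}\label{eq:hedge}
\sum_t\inner{P_t,\widehat L_t}-\sum_t\widehat L_t(i^\star)\le\frac{\ln N}\eta+\frac\eta2\sum_t\sum_iP_t(i)\widehat L_t(i)^2 .
\end{equation}
This follows by telescoping the logarithm of the total weight and using $\exp(-s)\le1-s+s^2/2$ for $s\ge0$.

Let $\E_t$ denote expectation given the rounds before $t$. Each $z_{t,i}$ lies in the support of $q_t$, because $P_t(i)>0$. Parts (a) and (b) of Theorem~\ref{thm:sampler} give
\[
\E_t\inner{x_t,\ell_t}=\inner{P_t,L_t}
\qquad\text{and}\qquad
L_t(i)-\delta m\le\E_t\widehat L_t(i)\le L_t(i).
\]
Since $\widehat L_t(i)\le\inner{z_{t,i},\omega_t}$ and $\sum_iP_t(i)z_{t,i}=q_t$, part (c) gives
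\[
\E_t\sum_iP_t(i)\widehat L_t(i)^2\le64m^2+192\,\E_t\sum_e\kappa(e)\le192D .
\]
Taking expectations in~\eqref{eq:hedge} for the best expert, we obtain
\[
\Reg_T\le\frac{\ln N}\eta+96\eta DT+\delta mT\le20\sqrt{DT\ln N}+1. \tag*{\qedsymbol}
\]

\section{Proof for the Stochastic World (Theorem~\ref{thm:stoch})}\label{app:stoch}

For the analysis we let the algorithm continue beyond round $T$, so that every phase is complete.

\subsection{Proof of Lemma~\ref{lem:self}}

We drop the index $k$, and put $\sigma(z)=1+\hgap(z)/\varepsilon\ge1$ for actions $z\in F$. The rounds of the phase are conditionally i.i.d.

\paragraph{The shifted loss bounds the variance}
The minimizer $q$ in~\eqref{eq:rule} is positive on $S$, because relative interior points of $F$ are. Let $w(e)=\kappa(e)+D/d$, so that $\sum_{e\in S}w(e)\le2D$. First-order optimality gives, for every action $z\in F$,
\[
0\le\frac\varepsilon{2D}\sum_{e\in z}\frac{w(e)}{q(e)}\le\inner{z-q,\nu}+\frac\varepsilon{2D}\sum_{e\in S}w(e)\le\hgap(z)-\hgap(q)+\varepsilon .
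\]
Choosing $z$ with $\hgap(z)=0$ shows that $\hgap(q)\le\varepsilon$. Since $\E[x\mid q]=q$ and $F$ is a face, $x\in F$ almost surely and $\E\hgap(x)\le\varepsilon$. This is the first claim. Since $\hgap(q)\ge0$, the display also gives
\begin{equation}\label{eq:design}
\sum_{e\in z}\frac{\kappa(e)}{q(e)}\le2D\sigma(z),\qquad\sum_{e\in z}\frac1{q(e)}\le2d\sigma(z).
\end{equation}
These hold for every value of $\kappa$ that the sampler can produce. By Theorem~\ref{thm:sampler},
\begin{equation}\label{eq:moments}
0\le\inner{z,\widehat\ell_t}\le16d\sigma(z),\qquad\E\inner{z,\widehat\ell_t}^2\le64m^2+384D\sigma(z)\le448D\sigma(z).
\end{equation}
Let $\zeta=\nu_{k+1}-\E\widehat\ell_t$, and let $Z$ be the maximum of $|\inner{z,\zeta}|/\sigma(z)$ over the actions $z\in F$.

\paragraph{The mean of $Z$}
For $e\in S$, let $r(e)=\E[1/q(e)]$, and let $\sigma_e$ be the minimum of $\sigma(z)$ over the actions $z\in F$ containing $e$. By~\eqref{eq:moments}, $0\le\widehat\ell_t(e)\le16d\sigma_e$. By Theorem~\ref{thm:sampler}(a,b), $\E\widehat\ell_t(e)^2\le64\,\E[x(e)/q(e)^2]=64r(e)$. Put $\Lambda=\ln(2d)\ge1$ and
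\[
h(e)=\sqrt{\frac{128\,r(e)\Lambda}{T_k}}+\frac{16d\sigma_e\Lambda}{T_k}.
\]
For $s\ge1$, Lemma~\ref{lem:conc}(a) gives $\Pr[|\zeta(e)|>s\,h(e)]\le2\exp(-s\Lambda)$. By a union bound, $\max_{e\in S}|\zeta(e)|/h(e)$ exceeds $s$ with probability at most $\exp(-(s-1))$, so its mean is at most $2$.

Let $\rho=\Gamma/T_k$. By~\eqref{eq:design} and the Cauchy--Schwarz inequality, every action $z\in F$ satisfies
\[
\sum_{e\in z}h(e)\le16\sqrt{\frac{md\Lambda\,\sigma(z)}{T_k}}+\frac{16\,md\Lambda\,\sigma(z)}{T_k}\le16\,\sigma(z)(\sqrt\rho+\rho).
\]
Therefore $\E Z\le32(\sqrt\rho+\rho)$.

\paragraph{The tail of $Z$}
By~\eqref{eq:moments}, the centered variables $\pm\inner{z,\widehat\ell_t-\E\widehat\ell_t}/\sigma(z)$ are bounded by $16d$ and have variance at most $448D$. By Lemma~\ref{lem:conc}(b), with probability at least $1-e^{-\iota}$,
\[
Z\le2\E Z+30\sqrt{\frac{D\iota}{T_k}}+\frac{22\,d\iota}{T_k}\le94(\sqrt\rho+\rho)
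\le94\Big(\frac1{\sqrt{c_0}}+\frac1{c_0}\Big)\varepsilon\le\frac\varepsilon{12}.
\]
Here we used $\rho\le\min\{\varepsilon^2,\varepsilon\}/c_0$. Note that the confidence level $\iota$ multiplies $D$, and that $md$ enters only through $\E Z$.

\paragraph{The bias}
The sampler is independent of $\ell_t$, so $\E\widehat\ell_t(e)=\mu(e)\,\E\omega(e)$. By Theorem~\ref{thm:sampler}(b), $|\inner{z,\E\widehat\ell_t-\mu}|\le m\delta=\varepsilon/12$. Adding the two errors gives $|\inner{z,\nu_{k+1}-\mu}|\le\varepsilon\sigma(z)/6$, which is the second claim. \qed

\subsection{Summing over the Phases}

Say that a phase \emph{succeeds} if the event of Lemma~\ref{lem:self} holds. Let $G_k$ be the event that phases $0,\dots,k-1$ succeed. We claim that on $G_k$ the face $F_k$ contains all optimal actions, and
\begin{equation}\label{eq:inv}
|\inner{z,\nu_k-\mu}|\le\varepsilon_k+\tfrac12\Delta(z)\qquad\text{for all actions }z\in F_k .
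\end{equation}
The claim holds for $k=0$, because $\nu_0=0$ and $\varepsilon_0=m$.

Suppose it holds for $k$. Then $\min_{q\in F_k}\inner{q,\nu_k}$ is within $\varepsilon_k$ of the optimal mean loss, so
\begin{equation}\label{eq:gaps}
\tfrac12\Delta(z)-2\varepsilon_k\le\hgap_k(z)\le\tfrac32\Delta(z)+2\varepsilon_k .
\end{equation}
If phase $k$ succeeds, then for every action $z\in F_k$,
\[
|\inner{z,\nu_{k+1}-\mu}|\le\tfrac16\big(3\varepsilon_k+\tfrac32\Delta(z)\big)\le\varepsilon_{k+1}+\tfrac12\Delta(z).
\]
This gives~\eqref{eq:inv} for $k+1$. It also shows that the gaps computed from $\nu_{k+1}$ over $F_k$ satisfy~\eqref{eq:gaps} with $\varepsilon_{k+1}$ in place of $\varepsilon_k$. So every optimal action passes the test in Step~3, which completes the induction. In addition, every action that passes has $\Delta(z)\le8\varepsilon_{k+1}$.

The convex hull of the optimal actions is a face of $\Omega$. Hence, on $G_k$, phase $k$ has no regret if $\varepsilon_k<\Delta/8$. Otherwise, by~\eqref{eq:gaps} and Lemma~\ref{lem:self}, each of its rounds has conditional expected regret at most $2(\varepsilon_k+2\varepsilon_k)=6\varepsilon_k$.

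At most $T$ phases begin by round $T$. The probability that one of the first $T$ phases fails is at most $Te^{-\iota}=1/(mT)$, and the regret is always at most $mT$. Therefore
\begin{align*}
\Reg_T&\le1+\sum_{k:\,\varepsilon_k\ge\Delta/8}6\varepsilon_kT_k
\le1+6\sum_{k:\,\varepsilon_k\ge\Delta/8}\Big(c_0\Gamma\Big(\frac1{\varepsilon_k}+1\Big)+\varepsilon_k\Big)\\
&\le1+12m+6c_0\Gamma\Big(\frac{16}\Delta+\log_2\frac{16m}\Delta\Big).
\end{align*}
Since $D\le6md$ and $m\le d$, we have $\Gamma=\order(D\ln T+md\ln d)$. Since $\Delta\le m$, we have $\log_2(16m/\Delta)=\order(1/\Delta+\ln m)$. This proves Theorem~\ref{thm:stoch}. \qed

\section{Lower Bounds, Examples, and Supplementary Lemmas}\label{app:rest}

\subsection{Proof of Theorem~\ref{thm:lower}}

The hard instances are known ones; we only have to compute their shift dimension. Let $\X_{k,p}$ consist of $k\ge2$ disjoint blocks of $p$ items each. A face spanned by $j\ge2$ blocks has $jp$ nonconstant coordinates and dimension $j-1$. So the shift dimension is $kp-k+1$. Two choices have type $(d,m,n)$:
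\begin{itemize}[nosep]
\item $\X_{d,1}$, for which $(k-1)p^2\ge d/2$;
\item if $n\ge2m$, also $\X_{\lfloor n/m\rfloor,m}$, for which $(k-1)p^2\ge mn/3$.
\end{itemize}
When the items of each block have equal losses, $\X_{k,p}$ is a $k$-armed bandit with losses scaled by $p$.

\paragraph{Part (a)}
Proposition~1 of~\cite{kveton15} states that for $0<\Delta<p/2$ there is an instance on $\X_{k,p}$ with gap $\Delta$ on which every consistent algorithm has $\liminf_T\Reg_T/\ln T\ge(k-1)p^2/(4\Delta)$. For $n\ge2m$ we have $D=\order(d+mn)$, so one of the two choices above gives the claim.

\paragraph{Part (b)}
We use the construction of~\cite{sl16}. Take $s=\lfloor\log_kN\rfloor$ segments of $\tau=\lfloor T/s\rfloor\ge k$ rounds, and give the remaining rounds zero loss. Use one expert for each of the $k^s\le N$ ways of choosing a block per segment.

By Theorem~5.1 of~\cite{auer02}, there is a distribution over loss sequences of length $\tau$ on which every $k$-armed bandit algorithm has expected regret at least $\frac1{20}\min\{\sqrt{k\tau},\tau\}$. Using independent copies on the segments forces regret at least
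\[
\frac{ps\sqrt{k\tau}}{20}\ge\frac1{40}\sqrt{\frac{kp^2\,T\ln N}{\ln k}} .
\]
The two choices above account for the term $d$ in $D$, and for the term $mn$ when $n\ge2m$.

If $n<2m$, then $D=\order(d+m^2)$, and it remains to account for $m^2$. Let $\X$ consist of all $m$-subsets of $2m$ items. Its shift dimension is at most one by Lemma~\ref{lem:examples}(a). Split the items into two blocks of size $m$, and use the segments and experts above with $k=2$. In each round of a segment, a fair coin gives loss one to all items of one block and loss zero to the others. Every action has expected loss $m/2$. By Khintchine's inequality, the better block of a segment has expected loss at most $m\tau/2-m\sqrt{\tau/8}$. So the regret is at least $ms\sqrt{\tau/8}$, which is of order $m\sqrt{T\ln N}$. \qed

\subsection{Bounds on the Shift Dimension}

\begin{lemma}\label{lem:examples}
The shift dimension of $\X$ is at most
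\begin{enumerate}[label=(\alph*),nosep]
\item the rank of $A$, if $\Omega=\{q\in[0,1]^d:Aq\le c\}$;
\item $2m$, if $\X$ is the set of common independent sets, or of common bases, of two matroids;
\item $2|V|$, if $\X$ is the set of perfect matchings of a graph $(V,E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a linear description of $\Omega$ and a point $q$ in the relative interior of a face $F$. The directions parallel to $F$ are the vectors supported on $A(F)$ that are orthogonal to the constraints tight at $q$. So $|A(F)|-\dim F$ is at most the rank of the tight constraints other than $0\le q(e)\le1$, restricted to the support of $q$. This proves (a).

For (b), the matroid intersection polytope is described by nonnegativity and the rank constraints of the two matroids. For each matroid, the tight subsets of the support are closed under union and intersection, and their indicator vectors are spanned by those of a maximal chain~\cite[Chapter~5]{lrs11}. The nonempty sets of such a chain have distinct integer $q$-masses in $\{1,\dots,m\}$, so there are at most $m$ of them. The common bases form a face of this polytope.

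For (c), the perfect matching polytope is described by nonnegativity, the degree constraints and the odd-cut constraints. On the support of $q$, the tight cuts, including those of single vertices, are spanned by the cuts of a laminar family of subsets of $V$~\cite{elp82,st17}. Such a family has fewer than $2|V|$ members.
\end{proof}

Part (a) covers paths in a DAG, which have one conservation constraint per vertex, and ordered slates, which have one constraint per position and one per object. If $\X$ contains the empty action, as for common independent sets, add to every action a dummy item of loss zero. This meets the convention of Section~\ref{sec:prelim}, increases $d$ and $m$ by one, and leaves the shift dimension unchanged.

\subsection{Supplementary Lemma}

\begin{lemma}\label{lem:conc}
Let $\xi_1,\dots,\xi_M$ be i.i.d., and let $\mathcal G$ be a finite set of functions with $\E g(\xi_1)=0$, $|g|\le B$ and $\E g(\xi_1)^2\le v$. Write $\bar g=\frac1M\sum_tg(\xi_t)$ and $Z=\max_{g\in\mathcal G}\bar g$. For every $s\ge0$:
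\begin{enumerate}[label=(\alph*),nosep]
\item for each $g\in\mathcal G$, $\Pr\big[|\bar g|>\sqrt{2vs/M}+Bs/M\big]\le2e^{-s}$;
\item $\Pr\big[Z>2\E Z+\sqrt{2vs/M}+4Bs/(3M)\big]\le e^{-s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Bernstein's inequality. For (b), Bousquet's inequality~\cite{bousquet02} states that with probability at least $1-e^{-s}$,
\[
Z\le\E Z+\sqrt{\frac{2s(v+2B\,\E Z)}M}+\frac{Bs}{3M}.
\]
The square root is at most $\sqrt{2vs/M}+\E Z+Bs/M$.
\end{proof}

\end{document}
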